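# Hardness of Power Allocation and Access Point Selection for Uplink Networks with an SNR Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the uplink game in which each mobile user selects an access point (AP) and divides its power among the channels of that AP. Hong, Garcia, Barrera and Wilson showed that this game has a pure equilibrium when rates follow Shannon's formula, and that averaged iterative water-filling converges in each cell. We show that these guarantees fail for the rate $\log(1+\mathrm{SINR}/\Gamma)$ with any fixed SNR gap $\Gamma>1$. With a single AP, it is PPAD-hard to compute an $\varepsilon$-equilibrium, for a constant $\varepsilon$ that depends on $\Gamma$. With two APs, a pure equilibrium may not exist, and deciding whether it does is NP-hard. Both results extend to every smooth, strictly concave rate function with pre-log one that is bounded above by Shannon's formula and differs from it. For each $\Gamma>1$ we also construct a single-AP network with a unique equilibrium in which averaged water-filling fails to converge from almost every initial point. This holds for all nonsummable stepsizes that avoid finitely many values.

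## I. Introduction

In this paper we ask how far the equilibrium theory of multi-carrier uplink networks extends beyond Shannon's rate formula. Several mobile users (MUs) transmit to APs that occupy disjoint bands. Each MU selects one AP and a power vector in order to maximize its own rate, and the APs treat interference as noise.

Hong, Garcia, Barrera and Wilson [1] analyzed this game for the rate $\log(1+s)$, where $s$ is the signal to interference plus noise ratio (SINR). They proved that a pure equilibrium, called a *joint equilibrium profile* (JEP), always exists. They also showed that the averaged iterative water-filling (A-IWF) algorithm converges in a single cell, however strong the interference. They point out that their rate requires Gaussian signaling and is an upper bound on practical rates. The usual model of a practical rate is $\log(1+s/\Gamma)$, where the SNR gap $\Gamma>1$ accounts for the modulation and the code [5], [6].

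The single-AP game with Shannon's formula is well understood. Reference [2] shows that sequential water-filling reaches the sum capacity, and [3] studies the game under fading. Reference [4] proves that the equilibrium is almost surely unique and can be learned. These works rest on one fact: the sum capacity is a concave potential for the game.

The gap has mainly been studied in interference channels, where each user has its own receiver. References [5]–[7] give conditions for uniqueness or convergence, such as weak or symmetric crosstalk. A single receiver does not meet these conditions in general. Reference [8] gives a three-user channel with a unique equilibrium in which sequential and simultaneous water-filling both diverge. That example relies on each receiver hearing a different dominant interferer. The NP-hardness results of [9] concern the optimization of system utility, and not equilibria.

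We are not aware of an earlier complexity lower bound for equilibria of the single-AP game. The game offers little freedom for a reduction, since all MUs use the same rate function and a signal interferes equally with everyone on its channel. We prove the following.

1. Let $f$ be a smooth, strictly concave rate function such that $(1+s)f'(s)$ increases somewhere. Then computing an $\varepsilon$-equilibrium with one AP is PPAD-hard for some constant $\varepsilon>0$ (Theorem 1). With two APs, deciding whether a JEP exists is NP-hard (Theorem 3).
2. Among such smooth, strictly concave functions with $f(s)\le\log(1+s)$ and pre-log one, Shannon's formula is the only one that escapes this condition (Corollary 2).
3. For every $\Gamma>1$, there is a network with a unique equilibrium in which A-IWF fails to converge from almost every initial point, provided its stepsizes avoid a finite set (Theorem 2).

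The main step is to turn an arbitrarily small departure from Shannon's formula into an amplifier with arbitrarily large gain and bounded back-action. Our reduction is from the Pure-Circuit problem [12]. The principle that one non-monotone component can make a whole family of equilibrium problems hard is due to Chen, Paparas and Yannakakis [10], for exchange markets. Recent hardness results for network Cournot games [11] also place one large and several small players on each shared resource.

The paper is organized as follows. Section II formulates the single-AP game and states the results for it. Section III builds the amplifier and proves Theorem 1. Section IV treats AP selection, and Section V concludes. The remaining proofs are in the Appendix.

*Notations:* We write $[x]^+=\max\{x,0\}$ and $[x]_0^1=\min\{[x]^+,1\}$. Logarithms are natural. The main symbols are listed below.

| Symbol | Meaning | Symbol | Meaning |
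|---|---|---|---|
| $g_i^k$ | Gain of MU $i$ on channel $k$ | $T^k$ | Total received power and noise |
| $p_i^k$ | Power of MU $i$ on channel $k$ | $\varphi(s)$ | $(1+s)f'(s)$ |
| $J_k$ | Load on channel $k$ | $V_k$ | Level of channel $k$ |

## II. Power Allocation in a Single AP Network

### A. System Model

There are $N$ MUs and $K$ channels. Channel $k$ has noise power $n^k>0$, and MU $i$ has gain $g_i^k\ge0$ on it. We call the channel *usable* by MU $i$ if $g_i^k>0$, and we assume that every MU has a usable channel. After scaling the gains, each MU chooses $\mathbf p_i\ge \mathbf 0$ with $\sum_kp_i^k\le1$. Its rate is

$$
R_i=\sum_k f(s_i^k),\qquad s_i^k=\frac{g_i^kp_i^k}{T^k-g_i^kp_i^k},\qquad T^k=n^k+\sum_jg_j^kp_j^k. \tag{1}
$$

The function $f$ is fixed and is common to all MUs and channels. Put $\varphi(s)=(1+s)f'(s)$. We use two assumptions.

**F-1)** $f(0)=0$. The function $f$ is $C^1$ on $[0,\infty)$ with $f'>0$, and $C^2$ on $(0,\infty)$ with $f''<0$.

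**F-2)** $\varphi'(s)>0$ for some $s>0$.

The marginal rate of MU $i$ is

$$
\frac{\partial R_i}{\partial p_i^k}=\frac{g_i^k\,\varphi(s_i^k)}{T^k}. \tag{2}
$$

Shannon's formula is the case $\varphi\equiv1$. The gap model $f_\Gamma(s)=\log(1+s/\Gamma)$ has $\varphi(s)=(1+s)/(\Gamma+s)$, so it satisfies F-1 and F-2 for every $\Gamma>1$.

### B. A Non-Cooperative Game Formulation

Let $G_f$ be the game with utilities (1). A profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if no MU can gain more than $\varepsilon$ by changing its powers, and a NE if $\varepsilon=0$. Under F-1, each utility is continuous, and concave in its owner's strategy. Hence a NE exists [13].

Reference [1] divides all rates by $K$. This leaves the exact equilibria unchanged and turns a tolerance $\varepsilon$ into $\varepsilon/K$.

**Theorem 1.** *Let $f$ satisfy F-1 and F-2. There is a constant $\varepsilon>0$, depending only on $f$, such that computing an $\varepsilon$-NE of $G_f$ is PPAD-hard. This holds even if the gains and noise powers come from a fixed finite set of rationals, each MU has a bounded number of usable channels, and each channel is usable by a bounded number of MUs.*

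The proof is in Section III. For $f_\Gamma$, the best response on the usable channels is the water-filling solution

$$
\Phi_i^k(\mathbf p)=\Big[\sigma_i-\Gamma\,\frac{T^k-g_i^kp_i^k}{g_i^k}\Big]^+, \tag{3}
$$

where $\sigma_i$ makes the powers sum to one. On the other channels $\Phi_i^k=0$.

**Corollary 1.** *For every fixed rational $\Gamma>1$, computing an exact NE of $G_{f_\Gamma}$ is PPAD-complete.*

*Proof.* Hardness follows from Theorem 1. For membership, let $e_1\le e_2\le\cdots$ be the terms subtracted from $\sigma_i$ in (3), in sorted order. Then $\sigma_i=\min_q(1+e_1+\dots+e_q)/q$. Using a sorting network, we can compute $\Phi$ by a polynomial-size circuit with additions, minima, maxima and multiplications by rational constants. Finding an exact fixed point of such a self-map of a polytope is in PPAD [14]. ∎

**Corollary 2.** *Let $f$ satisfy F-1. Suppose that $f(s)\le\log(1+s)$ for all $s$ and that $f(s)/\log s\to1$ as $s\to\infty$. Then either $f(s)=\log(1+s)$ for all $s$, or F-2 holds.*

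*Proof.* If F-2 fails, then $\varphi$ is nonincreasing. If $\varphi(s_0)<1$ for some $s_0$, integration gives $f(s)\le\varphi(s_0)\log(1+s)+O(1)$, which contradicts the limit. Thus $\varphi\ge1$, and so $f(s)\ge\log(1+s)$. ∎

In the first case, any $\varepsilon$-maximizer of the concave potential $\sum_k\log T^k$ is an $\varepsilon$-NE, and one can be found in polynomial time. Corollary 2 therefore determines the complexity for the whole class.

*Remark 1.* The class contains the ergodic rate $\mathbb E\log(1+sH)$ for any nonconstant fading gain $H$ with mean one and $\mathbb E\log H>-\infty$. It also contains the mutual information of an input uniformly distributed on a square, which is the dense limit of QAM (see [15] for its regularity). In both examples, interference is treated as Gaussian noise.

### C. The A-IWF Algorithm

The A-IWF algorithm of [1] is the iteration

$$
\mathbf p^{(t+1)}=(1-\alpha^{(t)})\mathbf p^{(t)}+\alpha^{(t)}\Phi(\mathbf p^{(t)}).
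$$

For $\Gamma=1$, it converges when $\sum\alpha^{(t)}=\infty$ and $\sum(\alpha^{(t)})^2<\infty$ [1, Proposition 1]. The next result needs no complexity assumption. Its proof is in Appendix C.

**Theorem 2.** *For every $\Gamma>1$ there are a single-AP network and a finite set $\mathcal X\subset(0,1)$ with the following properties.*

1. *Each channel is usable by at most three MUs, and $G_{f_\Gamma}$ has a unique NE.*
2. *For all stepsizes $\alpha^{(t)}\in(0,1)\setminus\mathcal X$ with $\sum\alpha^{(t)}=\infty$, A-IWF fails to converge from Lebesgue almost every feasible initial profile.*

## III. The Construction

Fix $f$ satisfying F-1 and F-2. In our networks every channel has $T^k=1+O(\delta)$ for a small constant $\delta$. Signals are carried by the terms of order $\delta$. These terms behave like voltages in a circuit, in which strong MUs act as linear elements and groups of weak MUs act as resistors.

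### A. Anchors

An *anchor* is an MU with usable channels $1,\dots,d$ and prescribed SINRs $s_1,\dots,s_d>0$. Write $\varphi_k=\varphi(s_k)$. In the nominal state, the anchor sees noise plus interference $I_k=1/(1+s_k)$ and delivers received power $x_k=s_k/(1+s_k)$, so $T^k=1$. Its gains are proportional to $1/\varphi_k$ and are scaled so that this allocation uses the whole budget. By (2), the allocation is a best response.

Now let $I_k$ increase by $\delta J_k$. Put

$$
\kappa_k=-\frac{f''(s_k)}{f'(s_k)},\qquad \beta_k=\frac1{\kappa_k}-(1+s_k),\qquad h_k=\frac1{\kappa_k(1+s_k)}.
$$

Since $\varphi'(s_k)=f'(s_k)\kappa_k\beta_k$, the number $\beta_k$ has the sign of $\varphi'(s_k)$.

By the implicit function theorem, the best response is $C^1$ near the nominal state. It keeps $f'(x_k/I_k)/I_k$ proportional to $\varphi_k$. Logarithmic differentiation at $\delta=0$ gives

$$
\dot x_k=-(1+\beta_k)J_k+h_k\nu
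$$

for some $\nu$ independent of $k$. The budget gives $\sum_k\varphi_k\dot x_k=0$, which determines $\nu$. Consequently $T^k=1+\delta V_k+o(\delta)$, where

$$
V_k=\sum_lZ_{kl}J_l,\qquad Z_{kl}=-\beta_k\mathbf 1\{k=l\}+\frac{h_k\varphi_l(1+\beta_l)}{\sum_q\varphi_qh_q}. \tag{4}
$$

We use two kinds of anchors. A *hub* has the same SINR on all its channels, with $\beta>0$, and has $d>(1+\beta)/\beta$ channels. Only one of them is shared with other MUs. On that channel,

$$
V=-\rho J,\qquad \rho=\beta-\frac{1+\beta}{d}>0. \tag{5}
$$

Thus added interference lowers the total power on the channel, because the hub withdraws more than was added.

The second kind, a *stage*, is supplied by the following lemma, proved in Appendix A.

**Lemma 1.** *There is a two-channel anchor with $Z_{21}>Z_{12}>0$ and $2\sqrt{Z_{12}Z_{21}}>Z_{11}+Z_{22}$.*

For this anchor, define

$$
\zeta=\sqrt{Z_{12}Z_{21}},\qquad \lambda=\sqrt{Z_{21}/Z_{12}}>1,\qquad \omega=2\zeta-Z_{11}-Z_{22}>0.
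$$

### B. Pools

A *pool* from channel $u$ to channel $v$ has a mass $a>0$, an offset $\theta$ and a width $\Delta>0$. It consists of $m$ MUs. Member $\ell$ has gain $\delta a/m$ on $u$ and gain $(\delta a/m)(1-\delta\theta_\ell)$ on $v$, where $\theta_\ell=\theta+\Delta\ell/m$. Its other gains are zero. The *state* $w\in[0,1]$ of the pool is the average power that its members put on $v$.

Section IV needs two more elements. A *plain* channel has no anchor, and has noise $1+\delta b$ for a given *base* $b$. A *roamer* of mass $a$ is an MU with one usable channel at each of two APs, and gain $\delta a$ on both.

Every channel that is not plain belongs to exactly one anchor, and pools leave only such channels. The noise on an anchor's channel $k$ is $1/(1+s_k)$ minus $\delta$ times the total mass of the pools leaving $k$. For any profile, define the *load* of channel $k$ by

$$
J_k=\sum_{\text{pools entering }k}aw-\sum_{\text{pools leaving }k}aw+\sum_{\text{roamers on }k}a .
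$$

Define its *level* $V_k$ by (4) if it belongs to an anchor, and by $V_k=b+J_k$ if it is plain. The *pool law* is the equation

$$
w=\Big[\frac{V_u-V_v-\theta}{\Delta}\Big]_0^1. \tag{6}
$$

**Lemma 2.** *Fix a finite list of anchors, pools, roamers and bases, and a bound on the number of pools and roamers per channel. For every $\eta>0$ there are $\delta,m,\varepsilon>0$ such that the following holds in every network assembled from the list. Suppose that all anchors and pool members are at the AP that carries their usable channels, and that no MU can gain more than $\varepsilon$ by changing only its powers. Then:*

- *(a) $|T^k-1-\delta V_k|\le\eta\delta$ on every channel;*
- *(b) every pool satisfies (6) up to an error $\eta$;*
- *(c) the received power of every roamer of mass $a$ is within $\eta\delta$ of $\delta a$.*

The proof is in Appendix B.

### C. Wires

A *wire* from channel $u$ to channel $v$, with threshold $\theta$ and output mass $A$, consists of stages $1,\dots,L$ and pools $0,\dots,L$.

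| Pool | From | To | Mass | Offset | Width |
|---|---|---|---|---|---|
| $0$ | $u$ | channel 1 of stage $1$ | $1$ | $\theta$ | $1$ |
| $0<j<L$ | channel 2 of stage $j$ | channel 1 of stage $j+1$ | $\lambda^j$ | $0$ | $\omega\lambda^j$ |
| $L$ | channel 2 of stage $L$ | $v$ | $A$ | $\zeta\lambda^L/(2L)$ | $1$ |

Let $w_j$ be the state of pool $j$, and call $w_L$ the *output*. The wire draws load at most one from $u$ and delivers load $Aw_L$ to $v$. Put $C=|Z_{11}|+\zeta+1$. The point of the next lemma is that $C$ does not depend on $A$.

**Lemma 3.** *For all $\theta\in\mathbb R$ and $A,B>0$, there are $L$ and $\eta>0$ with the following property. If $|V_u|,|V_v|\le B$ and every pool of the wire satisfies (6) up to an error $\eta$, then*

$$
V_u\ge\theta+C\ \Longrightarrow\ w_L\ge0.9,\qquad\quad V_u\le\theta-C\ \Longrightarrow\ w_L\le0.1 .
$$

*Proof.* Choose $L\ge2$ so large that

$$
\lambda^L\ge A,\qquad \frac{\zeta\lambda^L}{2L}\ge(\zeta+|Z_{22}|)A+B+1. \tag{7}
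$$

First suppose that (6) holds exactly. Put $y_j=w_j$ for $j<L$ and $y_L=A\lambda^{-L}w_L$. All these numbers lie in $[0,1]$.

The loads on the two channels of stage $j$ are $\lambda^{j-1}y_{j-1}$ and $-\lambda^jy_j$. Since $Z_{21}=\zeta\lambda$ and $Z_{12}=\zeta/\lambda$, the level difference across pool $j$, for $0<j<L$, is

$$
\lambda^j\big(\zeta y_{j-1}-(Z_{11}+Z_{22})y_j+\zeta y_{j+1}\big).
$$

The pool law therefore reads

$$
y_j=\Big[y_j+\frac{\zeta}{\omega}(y_{j-1}-2y_j+y_{j+1})\Big]_0^1 .
$$

If $0<y_j<1$, the second difference vanishes. If $y_j=0$, the law makes it nonpositive, and it is also nonnegative because $y_{j\pm1}\ge0$. The case $y_j=1$ is symmetric. Hence $y_j$ is affine in $j$, and

$$
y_{L-1}=\frac{w_0}{L}+\Big(1-\frac1L\Big)y_L.
$$

The level on channel 2 of stage $L$ is $\zeta\lambda^Ly_{L-1}-Z_{22}Aw_L$. This differs from $\zeta\lambda^Lw_0/L$ by at most $(\zeta+|Z_{22}|)A$. By (7), $w_L=w_0$ whenever $w_0\in\{0,1\}$.

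The level on channel 1 of stage 1 is $Z_{11}w_0-\zeta y_1$, whose absolute value is at most $C-1$. Thus $V_u\ge\theta+C$ gives $w_0=w_L=1$, and $V_u\le\theta-C$ gives $w_0=w_L=0$.

Finally, $(w_0,\dots,w_L,V_u,V_v)$ ranges over a compact set, and both sides of (6) are continuous in it. A sequence of counterexamples with $\eta\to0$ would have a limit point that contradicts the exact case. ∎

### D. Proof of Theorem 1

Set $M=20+10C/\rho$ and $B=4(2+\rho)M$. A *gate* is a hub whose shared channel has at most two incoming wires, each of output mass $M$, and at most two outgoing wires. Let $S\in[0,2]$ be the sum of the incoming outputs. By (5), the level of the channel is

$$
V=-\rho(MS-\xi), \tag{8}
$$

where $\xi\in[0,2]$ is the load drawn by the outgoing wires. In particular $|V|\le B$.

Give each outgoing wire a *trip point* $z\in\{1/3,2/3\}$ and the threshold $\theta=-\rho Mz$. Then $V-\theta=\rho M(z-S)+\rho\xi$. Choose $L$ and $\eta$ by Lemma 3, and then $\delta,m,\varepsilon$ by Lemma 2. Since $\rho M/10=2\rho+C$, in every $\varepsilon$-NE the output $y$ of the wire satisfies

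$$
S\le z-0.1\ \Longrightarrow\ y\ge0.9,\qquad\quad S\ge z+0.1\ \Longrightarrow\ y\le0.1. \tag{9}
$$

We use the following form of Pure-Circuit, which is PPAD-complete by [12, Corollary 2.3]. An instance is a circuit, possibly with cycles, in which every node is the output of exactly one gate and the input of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ so that all gates are satisfied:

- A NOT gate negates its input if the input is 0 or 1.
- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is 0 or 1. If the input is 0 or 1, both outputs equal it.

Represent every node by a wire. Decode its output as 0 if $y\le0.1$, as 1 if $y\ge0.9$, and as $\bot$ otherwise.

A NOT or NOR gate becomes a hub whose outgoing wire has trip point $1/3$. If all inputs are 0, then $S\le0.2$. If some input is 1, then $S\ge0.9$. In both cases (9) gives the required output.

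A PURIFY gate becomes a NOT gate followed by a hub with two outgoing wires, whose trip points are $1/3$ and $2/3$. A Boolean input is negated twice on its way to each output. For any input, either $S\ge1/2$ at the second hub and its first output is 0, or $S\le1/2$ and its second output is 1.

Hence every $\varepsilon$-NE decodes to a solution. The network has size linear in the circuit and bounded degrees, and its parameters take finitely many values that depend only on $f$. Replace the nonzero parameters by fixed rationals so close that every rate changes by at most $\varepsilon/4$ at every profile. An $\varepsilon/2$-NE of the rounded network is an $\varepsilon$-NE of the original one. This proves the theorem. ∎

*Remark 2.* The rates in these networks are bounded by a constant. Hardness therefore also holds for multiplicative $(1+\varepsilon')$-equilibria, for some constant $\varepsilon'>0$. For $f_\Gamma$ this constant must vanish as $\Gamma\to1$, unless PPAD is tractable. Indeed, $\Gamma^{-1}\log(1+s)\le f_\Gamma(s)\le\log(1+s)$, so an equilibrium for Shannon's formula is a multiplicative $\Gamma$-equilibrium for $f_\Gamma$.

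## IV. The Joint AP Selection and Power Control

### A. System Model

As in [1], the channels are now partitioned among the APs. Each MU selects one AP and a feasible power vector on the channels of that AP, and receives the rate (1). A JEP is a pure NE of this game. An $\varepsilon$-JEP is a profile in which no MU can gain more than $\varepsilon$ by changing its AP, its powers, or both. For Shannon's formula a JEP always exists [1, Theorem 2].

### B. Nonexistence of the JEP

**Theorem 3.** *Let $f$ satisfy F-1 and F-2. There is a constant $\varepsilon>0$, depending only on $f$, such that some network with two APs has no $\varepsilon$-JEP. Moreover, it is NP-hard to distinguish two-AP networks that have a JEP from those that have no $\varepsilon$-JEP.*

*Proof.* We reduce from satisfiability of acyclic circuits with NOT and NOR gates and fan-out at most two.

All hubs and wires use channels of AP 1, and their MUs have zero gain at AP 2. For these MUs, selecting AP 2 is equivalent to staying at AP 1 with zero power, so we may assume that they stay.

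A roamer prefers the channel with less noise plus interference. We say that a roamer of mass $a$ *sees* $V_k-a$ on the channel that it occupies, and $V_k$ on its other channel. By Lemma 2, the actual noise plus interference is $1+\delta$ times this value, up to an error $2\eta\delta$.

Take $\eta\le1$. Every comparison below has a margin of at least $0.4M\ge8$. So for sufficiently small $\varepsilon$, full power on the preferred channel is better by more than $\varepsilon$ than any strategy at the other AP.

**Step 1: the circuit.** Each input variable is a hub with no incoming wires, together with a roamer of mass $M$. The other channel of this roamer is a private plain channel of AP 2 with base $-M/2$. Equations (8) and (9) apply to the hub, with $S=1$ if the roamer is on it and $S=0$ otherwise.

On the hub's channel, the roamer sees at most $-M$ when it is present and at least $0$ when it is absent. It therefore prefers its current AP in either position. With trip point $1/3$, the outgoing wires carry the Boolean value $1-S$. Build the remaining gates as in Section III-D. By (9), they evaluate the circuit correctly.

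**Step 2: a loop that must be switched off.** Put $D=(2+\rho)M$, and add three channels:

- a plain channel $k_1$ of AP 1, with base $-D-M$;
- a plain channel $k_2$ of AP 2, with base $-D$;
- the shared channel $k_3$ of a new hub at AP 1.

Roamer $X$ has mass $2D$ and chooses between $k_1$ and $k_2$. Roamer $Y$ has mass $M$ and chooses between $k_2$ and $k_3$.

Two wires of output mass $3M$ and trip point $1/3$ enter $k_1$. One carries the output of the circuit. The other leaves $k_3$, so it carries 0 if $Y$ is on $k_3$ and 1 otherwise. The level of $k_1$ lies in $[-B,B]$, so Lemma 3 applies to both wires. Let $S_1$ be the sum of their outputs.

Roamer $X$ sees $-D-M+3MS_1$ on $k_1$, and either $-D$ or $-D+M$ on $k_2$. Thus it prefers $k_1$ if both wires carry 0, and prefers $k_2$ if either carries 1.

Roamer $Y$ sees a value in $[-(1+\rho)M,\,2\rho]$ on $k_3$. On $k_2$ it sees $D$ if $X$ is there, and $-D$ otherwise. Thus it prefers $k_3$ if $X$ is on $k_2$, and prefers $k_2$ if $X$ is on $k_1$.

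**Step 3: unsatisfiable circuits.** Suppose there is an $\varepsilon$-JEP. The output wire of the circuit carries 0. If $X$ is on $k_1$, then $Y$ is on $k_2$, the wire from $k_3$ carries 1, and $X$ prefers $k_2$. If $X$ is on $k_2$, then $Y$ is on $k_3$, both wires carry 0, and $X$ prefers $k_1$. Both cases are contradictory.

**Step 4: satisfiable circuits.** Place the variable roamers so that they encode a satisfying assignment. Place $X$ on $k_2$ and $Y$ on $k_3$, and let all roamers use full power. With these strategies fixed, the other MUs have an exact NE at AP 1 [13]. None of them gains by moving to AP 2. The output wire carries 1, so every roamer prefers its position. This profile is a JEP.

Finally, round the parameters as in Section III-D. Step 3 then excludes an $\varepsilon/2$-JEP. Step 4 remains valid, because an exact best response in the rounded network is an $\varepsilon$-best response in the original one, and the roamers' preferences have margin greater than $\varepsilon$. ∎

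## V. Conclusion

In this paper, we showed that two guarantees for uplink resource allocation, tractable power equilibria and the existence of a JEP, depend on the exact form of Shannon's formula. Both fail for every other smooth, strictly concave rate function with pre-log one that does not exceed it. Under any SNR gap, the convergence guarantee for A-IWF fails as well.

These are worst-case results. The constants $\varepsilon$ are very small, and we have not determined their best order as $\Gamma\to1$. Theorem 2 concerns the gap model and A-IWF only. It would also be interesting to classify the rate functions for which $\varphi$ is nonincreasing, since our construction says nothing about them.

## VI. Appendix

### A. Proof of Lemma 1

Regard $\beta$ and $h$ as functions of $s$, and put

$$
\chi(s)=\frac{\varphi(1+\beta)}{h}=(1+s)^2\big(f'(s)+sf''(s)\big).
$$

By (4), $Z_{21}/Z_{12}=\chi(s_1)/\chi(s_2)$ whenever $\beta_1,\beta_2>0$.

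Let $(s_-,s_+)$ be a component of the nonempty open set $\{s>0:\varphi'(s)>0\}$. We claim that $\chi$ is not constant on it. Suppose that $\chi\equiv c_1$. Then $(sf')'=c_1/(1+s)^2$, and so

$$
\varphi(s)=c_2-\frac{c_1-c_2}{s}
$$

for some constant $c_2$. Since $\varphi'>0$, we have $c_1>c_2$. If $s_-=0$, then $\varphi$ is negative near zero, which is impossible. If $s_->0$, then $\varphi'(s_-)>0$ by continuity, which contradicts the definition of $s_-$.

Hence there is a point $s_0\in(s_-,s_+)$ such that $\chi$ is not constant on any neighborhood of $s_0$. At $s_1=s_2=s_0$, formula (4) gives

$$
Z_{12}=Z_{21}=\frac{1+\beta}2>0,\qquad 2\sqrt{Z_{12}Z_{21}}-Z_{11}-Z_{22}=2\beta>0.
$$

Both strict inequalities persist for $s_1,s_2$ near $s_0$. Choose such a pair with $\chi(s_1)>\chi(s_2)$. ∎

### B. Proof of Lemma 2

We let $\delta\to0$, take $m$ large in terms of $\delta$, and take $\varepsilon$ small in terms of $\delta$ and $m$. All $o(\cdot)$ terms refer to this regime. They are uniform over networks and profiles, because each estimate involves one of finitely many local configurations. For small $\delta$, all noise powers and all gains specified in the construction are positive.

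**Step 1.** For fixed $\delta$ and $m$, the marginal rates of pool members and roamers on their usable channels are bounded below by a positive constant. Each of these MUs therefore spends power $1-o(1)$ on usable channels. This proves (c), and (a) for plain channels. It also shows that an anchor sees noise plus interference $1/(1+s_k)+\delta(J_k+o(1))$ on its channel $k$.

**Step 2.** The rate of an anchor is continuous, and strictly concave in its powers on usable channels. By compactness, its $\varepsilon$-best responses approach its exact best response uniformly as $\varepsilon\to0$. We may thus take the difference to be $o(\delta)$. Then (4) gives (a).

**Step 3.** Consider member $\ell$ of a pool from $u$ to $v$. Under any unilateral deviation, it changes $T^u$ and $T^v$ by $O(\delta/m)$, and its own SINRs are $O(\delta/m)$. Since $\varphi$ is continuous at zero and $m$ is large in terms of $\delta$, these effects change (2) by a factor $1+o(\delta)$. Therefore, throughout the member's feasible set,

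$$
\frac{\partial R}{\partial p^v}-\frac{\partial R}{\partial p^u}=\frac{\delta^2a\,\varphi(0)}{m}\big(V_u-V_v-\theta_\ell+o(1)\big),
$$

where the levels are those of the given profile.

Fix $\gamma>0$. A member with $V_u-V_v-\theta_\ell\ge\gamma$ must have $p^v=1-o(1)$. A member with $V_u-V_v-\theta_\ell\le-\gamma$ must have $p^v=o(1)$. The remaining members form a fraction at most $2\gamma/\Delta+1/m$ of the pool. As the $\theta_\ell$ are evenly spaced, (6) holds up to $2\gamma/\Delta+o(1)$. Taking $\gamma$ small proves (b). ∎

### C. Proof of Theorem 2

We close a wire on a hub and replace each pool by a single MU. In the gap model the resulting equations are exact.

**Step 1: the network.** For $f_\Gamma$ we have $\beta=\Gamma-1$ and $h=1/\varphi$. By (3), an anchor's best response is affine as long as its powers are positive, so (4) holds with no error term.

Fix an integer $d>\Gamma/(\Gamma-1)$, and put

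$$
\rho=\Gamma-1-\frac\Gamma d>0,\qquad c=\frac2{\Gamma^2}-1\in(-1,1),\qquad \tau=1-\frac2d.
$$

Then $0\le\tau<1$ and $\tau>2/\Gamma-1>c$. Direct expansion gives

$$
(1-c^2)\Gamma^4-(1-2c\Gamma+\Gamma^2)=\frac{(\Gamma-1)^2(3\Gamma+4)}{\Gamma}>0,
$$

$$
\Gamma+2c-1=\frac{(\Gamma+1)(\Gamma-2)^2}{\Gamma^2}\ge0.
$$

We can therefore fix $1<r<\lambda<\Gamma$ such that

$$
(1-c^2)r^4>1-2cr+r^2,\qquad r+2c>\frac1r,\qquad r>|2c-\tau|. \tag{10}
$$

Since $\varphi$ takes every value in $(1/\Gamma,1)$, there is a two-channel anchor with $\varphi_1/\varphi_2=\lambda$. We use it as the stage. It has

$$
Z_{11}=Z_{22}=1-\frac\Gamma2,\qquad Z_{21}=\frac{\Gamma\lambda}2,\qquad Z_{12}=\frac{\Gamma}{2\lambda}.
$$

Take one hub with $d$ channels and $L$ stages. Connect them by MUs $0,\dots,L$, placed like the pools of a wire from the hub's shared channel back to itself. We call these MUs *links*.

Link $j$ has gain $2\delta a_j$ on both of its channels, where $a_j=(\lambda/r)^j$. At full power, it delivers $\delta(a_j-i_j)$ on the channel that it leaves and $\delta(a_j+i_j)$ on the channel that it enters, with $|i_j|\le a_j$. On both channels, subtract $\delta a_j$ from the nominal noise $1/(1+s_k)$. The loads are then sums of the terms $\pm i_j$.

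We choose $L$ large below. We then choose $\delta$ so small that all noise powers are positive, and the anchors' best responses are positive on all their channels for every value of $(i_0,\dots,i_L)$.

For link $j$ from $u$ to $v$, put

$$
F_j=V_u-V_v+2(1-1/\Gamma)\,i_j.
$$

By (3), the NEs correspond exactly to the vectors $(i_j)$ for which

$$
F_j=0\ \text{ if }|i_j|<a_j,\qquad F_j\ge0\ \text{ if }i_j=a_j,\qquad F_j\le0\ \text{ if }i_j=-a_j. \tag{11}
$$

Call link $j$ *saturated* if $|i_j|=a_j$.

Put $y_j=\lambda^{-j}i_j$, so that $|y_j|\le r^{-j}$. The hub's level is $-\rho(i_L-i_0)$. Substituting the levels gives

$$
F_j=\frac\Gamma2\lambda^j(y_{j-1}-2cy_j+y_{j+1}),\qquad 1\le j\le L, \tag{12}
$$

if we define $y_{L+1}=\tau y_L-(2\rho/\Gamma)\lambda^{-L}i_0$. The last term is at most $e\,r^{-L}$ in absolute value, where $e=2\rho/(\Gamma a_L)$. Also, $|F_0+\rho i_L|\le C_0$ for a constant $C_0$ independent of $L$. Take $L$ so large that

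$$
\tau+e<1,\qquad |2c-\tau|+e<r,\qquad \rho a_L>C_0. \tag{13}
$$

**Step 2: saturation propagates.** Suppose that (11) holds and that link $j<L$ is saturated. We show that link $j+1$ is saturated with the same sign. By symmetry, assume $y_j>0$.

Let $l>j$ be the first index that is saturated or equals $L$, and put $\bar y=r^{-l}$. By (13), $|y_{l+1}|\le\bar y$. We claim that

$$
|y_{l-1}-cy_l|\le(r-c)\bar y. \tag{14}
$$

If $y_l=\bar y$, then $y_{l-1}\le r\bar y$, while $F_l\ge0$ gives $y_{l-1}-c\bar y\ge c\bar y-y_{l+1}\ge-(1-c)\bar y$. The case $y_l=-\bar y$ is symmetric. If $l=L$ is not saturated, then $F_L=0$, and

$$
|y_{L-1}-cy_L|=|cy_L-y_{L+1}|\le(\tau-c+e)\bar y\le(1-c)\bar y.
$$

This proves (14).

Define $Q_q=y_q^2-2cy_qy_{q+1}+y_{q+1}^2$. For $j<q<l$, we have $F_q=0$, and so $Q_{q-1}=Q_q$ by (12). Completing the square at both ends and using (14), we obtain

$$
(1-c^2)r^{-2j}\le Q_j=Q_{l-1}\le\big(1-c^2+(r-c)^2\big)r^{-2l}.
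$$

If $l\ge j+2$, this contradicts the first inequality in (10). Hence $l=j+1$ and $y_{l-1}=r\bar y$.

If $l=L$, then (13) gives $|2cy_L-y_{L+1}|<r\bar y$. Thus $F_L>0$, and so $y_L=\bar y$. If $l<L$, then link $l$ is saturated. The value $y_l=-\bar y$ would give

$$
y_{l-1}-2cy_l+y_{l+1}\ge(r+2c-1/r)\bar y>0,
$$

contrary to (11). So $y_l=\bar y$ in this case too.

**Step 3: the NE is unique.** If some link is saturated, then so is link $L$, by Step 2. Since $\rho a_L>C_0$, link $0$ is then saturated with the opposite sign. Step 2 carries this opposite sign to link $L$, which is a contradiction. Hence no solution of (11) has a saturated link.

Every NE therefore solves the homogeneous linear system $F_0=\dots=F_L=0$. A nonzero solution could be scaled until its first link saturates, and it would still satisfy (11). Thus the unique NE $\mathbf p^*$ is given by $i_0=\dots=i_L=0$.

**Step 4: the NE is unstable.** At $\mathbf p^*$, every MU has positive power on all its usable channels. Hence $\Phi$ is affine near $\mathbf p^*$. Its linear part preserves the space of perturbations that are supported on usable channels and keep each MU's total power fixed. This space has dimension $n=2L+d$. Let $H$ be the restriction to it.

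For each two-channel MU, take as coordinate the decrease of its received power on its first channel. For the hub, take the changes of received power on $d-1$ channels, including the shared one. In these coordinates, the maximum absolute row sum of $H$ is bounded independently of $L$ and $\delta$, because each MU's nonzero gains have ratio $1$ or $\lambda^{\pm1}$.

Away from the hub, the links and stages form a path. By (3), $H$ is tridiagonal there with zero diagonal, and $H_{ij}H_{ji}=\Gamma^2/4$ for adjacent MUs. Counting closed walks on the path gives, for each fixed $q$,

$$
\lim_{L\to\infty}\frac1n\operatorname{tr}H^q=\frac1\pi\int_0^\pi(\Gamma\cos x)^q\,dx .
$$

The uniform norm bound lets us sum the exponential series, so for each fixed $t>0$,

$$
\lim_{L\to\infty}\frac1n\operatorname{tr}\exp(tH)=\frac1\pi\int_0^\pi\exp(t\Gamma\cos x)\,dx .
$$

Since $\Gamma>1$, the right side exceeds $\exp(t)$ for some $t>0$. For large $L$, the matrix $H$ therefore has an eigenvalue $\mu$ with $\operatorname{Re}\mu>1$. Fix such an $L$ that also satisfies (13).

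**Step 5: A-IWF does not converge.** The map $\Phi$ is piecewise affine with finitely many pieces. Let $\mathcal X$ be the set of $\alpha\in(0,1)$ for which $(1-\alpha)\mathrm{Id}+\alpha\Phi$ is singular on some piece. Each determinant is a polynomial in $\alpha$ that equals one at $\alpha=0$, so $\mathcal X$ is finite. For $\alpha\notin\mathcal X$, the preimage of a null set under one step is null.

Suppose that $\mathbf p^{(t)}$ converges. Since $\Phi$ is continuous and $\sum\alpha^{(t)}=\infty$, the limit is a fixed point of $\Phi$, and so it equals $\mathbf p^*$. Let $\mathbf v$ be a left eigenvector, with eigenvalue $\mu$, of the full linear part of $\Phi$ at $\mathbf p^*$. For all large $t$,

$$
\mathbf v(\mathbf p^{(t+1)}-\mathbf p^*)=\big(1+\alpha^{(t)}(\mu-1)\big)\,\mathbf v(\mathbf p^{(t)}-\mathbf p^*).
$$

The factor has modulus greater than one. Convergence thus forces $\mathbf v(\mathbf p^{(t)}-\mathbf p^*)=0$ for some $t$. This equation defines a proper affine subspace. The initial profiles that reach it form a countable union of null sets, which is null. ∎
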